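# On Exact Constraint Definability in Tractable Probabilistic Models: Faithful PSDDs Cannot Escape Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papantonis and Belle showed that independence constraints can be imposed on sum-product networks (SPNs) and probabilistic sentential decision diagrams (PSDDs) through polynomial equations. We ask whether a small model can satisfy the declared independences *and no others*. We prove that a PSDD, or any structured SPN, with exactly the independences of a Bayesian or Markov network of treewidth $w$ has size $2^{\Omega(w)}$ if the moral graph excludes a fixed minor. This is optimal. For every bounded-degree graph the size is at least $2^{w^{1/2-o(1)}}$. These bounds are unconditional and hold for every choice of probabilities, finite domains and hidden variables. They rest on a characterisation, tight up to a polynomial, of the independence patterns that structured SPNs can define for a pair of variables. We also give networks that SPNs define in polynomial size but PSDDs only in nearly exponential size.

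## 1 Introduction

A modeller who declares an independence rarely wants others to come with it. A diagnostic model may have to make a symptom independent of an exposure once the disease is known, but it is of little use if it also makes them independent when the disease is unknown. Graphical models handle both requirements: for almost all parameters, they satisfy precisely the independences drawn in the graph [18].

Papantonis and Belle [1] studied such background knowledge for tractable models. They translate conditional, interventional and independence constraints into polynomial equations on the parameters of an SPN [2], and they carry the method over to PSDDs [3]. Part of the appeal is that these models can remain small at high treewidth.

These equations always have a small solution, because a fully factorised distribution satisfies them all. The natural strengthening is therefore to ask for a small model that *defines* the constraints, meaning that it satisfies them without introducing undeclared independences. The model may choose any probabilities, and its dependences may be arbitrarily weak.

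We show that even this much freedom does not help PSDDs. On planar networks, and on any class excluding a minor, polynomial size is possible exactly when the treewidth is logarithmic, which is where junction trees already suffice. Moreover, we identify exponentially many undeclared independences of which a small model obeying the network must satisfy almost all. SPNs without a vtree can do much better on some networks, so exact definability does not transfer from SPNs to PSDDs.

Sections 2 and 3 cover earlier work and background. Section 4 proves the main results, and Section 5 applies them to concrete networks. Section 6 treats unstructured SPNs, and Section 7 lists what remains open.

## 2 Related work and Context

Work on constrained circuits has concentrated on making constraints hold. Besides [1], Ghandi, Quost and de Campos [4] enforce linear probabilistic constraints by convex optimisation. Neither paper bounds the size needed to avoid additional independences.

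Treewidth is known to be necessary for efficient inference in graphical models, under complexity assumptions and for worst-case parameters [5, 6]. Here the parameters are chosen in the model's favour.

The closest result we know is due to Amarilli, Monet and Senellart [7]. They show that deterministic structured circuits for monotone DNFs of bounded arity and degree are exponential in the treewidth. Rank and rectangle arguments also give lower bounds for particular distributions, and separate structured from unstructured circuits, including non-monotone ones [8–11]. In all these results the function, or at least its support, is prescribed. A list of independences prescribes neither. Different dependences may appear in incompatible contexts, so many edges crossing a cut need not imply high rank. Section 5 gives an example.

Our approach is to treat the *conditioning set* as the input of a function, and to bound the rank of that function. We borrow several ingredients:

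- The triangular matrix in Theorem 5 is de Wolf's argument for the nondeterministic rank of disjointness [12].
- Removing negative weights by perturbing a constant function goes back to Turakainen [13]; see Hrubeš [14] for circuits.
- Raymond and Thilikos [15] found uncoloured ladders by combining a result of Leaf and Seymour with the Erdős–Szekeres theorem.
- Checking one certificate in two variable orders, as in Theorem 9, is in the spirit of [16].

## 3 Background

### 3.1 SPNs and PSDDs

The variables $X_v$, $v\in V$, have arbitrary finite domains. An SPN is a circuit with indicator leaves, product nodes whose children have disjoint scopes, and non-negatively weighted sum nodes whose children have equal scopes. Its size is its number of nodes and edges. It represents the distribution proportional to its output. We allow additional hidden variables, which are summed out.

A *vtree* is a rooted binary tree whose leaves are the variables. A *cut* is the set of variables below one of its nodes. For any set $M$ of at least two variables, some cut is *balanced on $M$*, meaning that it contains between one third and two thirds of $M$. To find one, descend to the child holding more of $M$ until at most two thirds remain.

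An SPN is *structured* if all its scopes are cuts of one vtree, and every product node splits its scope in two as the vtree does. PSDDs are structured SPNs, as are hidden Markov models and naive Bayes mixtures.

For a real function $F$ and $U\subseteq V$, let $\mathrm{rk}_U(F)$ be the least $r$ such that
$$F(x)=\sum_{j=1}^r f_j(x_U)\,g_j(x_{V\setminus U}).$$
Let $\mathrm{rk}_T(F)$ be its maximum over the cuts of a vtree $T$. The following is standard.

**Lemma 1.** *If a structured SPN of size $s$ represents $P$, then $\mathrm{rk}_T(P)\le s$ for some vtree $T$ on $V$. This remains true with negative weights.*

**Proof:** Fix a cut $U$. By induction, every node whose scope contains $U$ is a linear combination of the nodes with scope $U$, with coefficients depending only on variables outside $U$. At the root this gives at most $s$ terms. Summing out a hidden variable changes one factor of each term, so we may delete its leaf from the vtree. ∎

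### 3.2 Networks

We write $X_I\perp X_J\mid X_S$ if, for all values,
$$P(x_I,x_J,x_S)P(x_S)=P(x_I,x_S)P(x_J,x_S).$$
All three constraint types of [1] have this form when their conditional probabilities are defined. In particular, the interventional constraint says that a variable is independent of the remaining variables given its parents.

A *network* is a Markov network, with graph separation, or a Bayesian network, with d-separation. Its *graph* $G$ is the undirected graph in the first case and the moral graph in the second. A distribution *obeys* the network if every separation is an independence. It *defines* the network if the converse also holds. This is usually called faithfulness.

We use two facts about Bayesian networks [17]. A distribution obeys one exactly when it factorises according to it. Also, $S$ d-separates $a$ from $b$ exactly when it separates them in the moral graph of the smallest ancestral set containing $S\cup\{a,b\}$.

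Every network is defined by some positive distribution on binary variables [18]. If $G$ has $n$ vertices and treewidth $w$, standard compilation turns that distribution into a PSDD of size $2^{O(w)}n^{O(1)}$ [19].

### 3.3 Treewidth

An *induced minor* is obtained by deleting vertices and contracting edges. Its vertices correspond to disjoint connected *branch sets*, which are adjacent exactly when the vertices are. We use three published results.

**(T1)** (Fomin, Golovach and Thilikos [20].) For each graph $K$ there is a constant $c_K$ such that every $K$-minor-free graph of treewidth at least $c_Kk$ has the $k\times k$ grid as an induced minor.

**(T2)** (Korhonen [21, Lemma 4].) A graph of treewidth $w$ and maximum degree at most $(\log_2w)^{1/5}$ has an induced subgraph of treewidth at least $w/2^{O(\log^{5/6}w)}$ with the following property. Its maximum degree is at most three, and each vertex of degree three either has only neighbours of degree at most two, or has one such neighbour and forms a triangle with its other two neighbours.

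**(T3)** (Leaf and Seymour [22], also stated in [15].) Let $F$ be a tree with $k$ vertices, and let $H$ have treewidth at least $3k/2$. Then there are a set $A\subseteq V(H)$, disjoint connected sets $B_x\subseteq A$ for $x\in V(F)$, and vertices $z_x\in B_x$, such that:

- $B_x$ and $B_y$ are adjacent whenever $xy\in E(F)$;
- any two disjoint sets of $j$ of the vertices $z_x$ are joined by $j$ disjoint paths with no interior vertex in $A$.

## 4 Main Results

We first determine what a structured SPN can express about one pair of variables. We then show that a network of high treewidth demands too much of a single pair.

### 4.1 Constraints on one pair of variables

Fix distinct $a,b\in V$. For $S\subseteq V\setminus\{a,b\}$, put
$$D(S)=\sum_{x_a,x_b,x_S}\Big(P(x_a,x_b,x_S)P(x_S)-P(x_a,x_S)P(x_b,x_S)\Big)^2 .$$
This is the squared violation of the constraint equations, so $D(S)=0$ exactly when $X_a\perp X_b\mid X_S$. We keep the parameters fixed and let $S$ vary, identifying sets with their indicator vectors.

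**Lemma 2.** *If $\mathrm{rk}_U(P)\le r$, then $D(S)$ is a sum of at most $4r^4$ terms of the form $f(S\cap U)\,g(S\setminus U)$.*

**Proof:** Write $P$ as a sum of $r$ products across $U$. Marginalisation acts on the two factors separately. So each of the four marginals is a sum of $r$ products, in which the first factor depends only on $S\cap U$ and on values of variables in $U$, and the second only on the corresponding data outside $U$.

The bracket is then a sum of $2r^2$ such products, and its square is a sum of $4r^4$. The outer summation again acts on the two factors separately. ∎

This restriction turns out to be the only one. For a family $\mathcal F$ of subsets of $[n]$, let $\rho(\mathcal F)$ be the least value of $\mathrm{rk}_T(p)$, over all vtrees $T$ on $[n]$ and all real set functions $p$ whose zero set is $\mathcal F$.

**Theorem 3.** *Let $s(\mathcal F)$ be the least size of a structured SPN on $X_a,X_b,X_1,\dots,X_n$ in which $X_a\perp X_b\mid X_S$ holds exactly for $S\in\mathcal F$. Then*
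$$\big(\rho(\mathcal F)/4\big)^{1/4}\le s(\mathcal F)\le O\big(n(\rho(\mathcal F)+1)^3\big).$$
*The upper bound is achieved by a positive distribution on binary variables.*

**Proof:** For the lower bound, take $p=D$ and use Lemmas 1 and 2, deleting $a$ and $b$ from the vtree.

For the upper bound, take optimal $p$ and $T$. Let $x_a,x_b\in\{-1,1\}$ and $x\in\{0,1\}^n$, and define
$$\alpha(x)=\sum_{Z\subseteq[n]}p(Z)\prod_{i\in Z}(2x_i-1)\prod_{i\notin Z}(1-x_i),\qquad \beta(x)=\prod_{i=1}^nx_i .$$
Put $F=x_a\alpha+x_b\beta$ and $P=2^{-n-2}(1+\varepsilon F)$, with $\varepsilon>0$ chosen below.

*Independences.* Condition on $X_S=z$, and let $\bar\alpha,\bar\beta$ be the averages of $\alpha,\beta$ over the other coordinates. The conditional means of $X_a$, $X_b$ and $X_aX_b$ are $\varepsilon\bar\alpha$, $\varepsilon\bar\beta$ and $0$. Independence in this context therefore means $\bar\alpha\bar\beta=0$.

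Now $\bar\beta\ne0$ exactly when $z$ is all ones. In that context, the term of $\alpha$ indexed by $Z$ vanishes if $S\not\subseteq Z$, and averages to zero if $Z\not\subseteq S$. Hence $\bar\alpha=2^{|S|-n}p(S)$, and $X_a\perp X_b\mid X_S$ holds exactly when $p(S)=0$.

*Size.* The function $\alpha$ comes from $p$ by a linear map on each coordinate, which does not increase rank. After attaching $a$ and $b$ above the root of $T$, we have $\mathrm{rk}_T(F)\le r:=\rho(\mathcal F)+1$.

For each cut $U$, let $L_U$ be the span of the functions obtained from $F$ by fixing all variables outside $U$. It has dimension at most $r$. Working upwards, we build nodes computing $1+f$ and $1-f$ for each $f$ in a suitably scaled basis of $L_U$. At a leaf, it suffices to scale so that $|f|\le1$.

Suppose $U$ has children $U',U''$, with bases $(g_i)$ and $(h_j)$. Viewed as a matrix, each $f\in L_U$ has its columns in $L_{U'}$ and its rows in $L_{U''}$. Thus $f=\sum c_{ij}g_ih_j$. Scale each basis function so that $\sum|c_{ij}|=1$. Then $1\pm f$ are convex combinations of the functions
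$$1\pm g_ih_j=\tfrac12(1+g_i)(1\pm h_j)+\tfrac12(1-g_i)(1\mp h_j).$$
This costs $O(r^3)$ per cut and uses only non-negative weights.

At the root we obtain $1\pm\delta F$ for some $\delta>0$. Mixing these with weights $3/4$ and $1/4$ gives $1+\varepsilon F\ge1/2$, where $\varepsilon=\delta/2$. ∎

### 4.2 Network constraints

A network declares $X_a$ and $X_b$ independent when all routes between them are blocked. The following configuration makes this hard to express: at each of $t$ stages there are two routes, and the two sides of a cut can each block one.

**Definition 4.** A *necklace of length $t\geq1$ across $U$* consists of a set $R\subseteq V$ and distinct vertices $a,b,u_1,v_1,\dots,u_t,v_t\in R$, with $u_i\in U$ and $v_i\notin U$, such that in the induced graph $G[R]$:

1. each pair $\{u_i,v_i\}$ separates $a$ from $b$;
2. deleting one vertex from every pair, in any way, leaves $a$ connected to $b$.

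**Theorem 5.** *Suppose that the graph of a network has a necklace of length $t$ across $U$. Then there are $2^t$ sets $S$, none separating $a$ from $b$ in the network, with the following property. Every $P$ that obeys the network and has $\mathrm{rk}_U(P)\le r$ satisfies $X_a\perp X_b\mid X_S$ for all but at most $4r^4$ of them. In particular, if $P$ defines the network, then $r\ge2^{(t-2)/4}$.*

**Proof:** For $\sigma\in\{0,1\}^t$, delete from $G[R]$ the vertex $u_i$ whenever $\sigma_i=0$, and $v_i$ whenever $\sigma_i=1$. Let $\Pi_\sigma$ be a shortest remaining path from $a$ to $b$. It is an induced path of $G$. It contains $u_i$ exactly when $\sigma_i=1$, and $v_i$ exactly when $\sigma_i=0$. The $2^t$ sets $S_\sigma=V\setminus\Pi_\sigma$ are therefore distinct.

In a Markov network, $S_\sigma$ clearly does not separate $a$ from $b$. In a Bayesian network, no interior vertex of $\Pi_\sigma$ is childless, because the moral neighbours of a childless vertex are pairwise adjacent. So $S_\sigma\cup\{a,b\}$ contains every childless vertex, and its ancestral set is all of $V$. Hence $S_\sigma$ does not d-separate $a$ from $b$.

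Consider the matrix
$$M_{\sigma\tau}=D\big((S_\sigma\cap U)\cup(S_\tau\setminus U)\big).$$
By Lemma 2, its rank is at most $4r^4$.

If $\sigma_i=0$ and $\tau_i=1$ for some $i$, the conditioning set contains $u_i$, $v_i$ and all of $V\setminus R$. It then separates $a$ from $b$ in $G$, and hence in the network, so $M_{\sigma\tau}=0$. Thus $M$ is triangular when its indices are ordered by Hamming weight. Its rank is at least its number of non-zero diagonal entries, and its diagonal entries are the values $D(S_\sigma)$. ∎

### 4.3 Constraints of high treewidth

It remains to find a long necklace for every vtree. It is convenient to do this in an auxiliary graph whose edges can be blocked individually.

Say that $G$ *carries* $H$ if the graph obtained by subdividing every edge of $H$ once is an induced minor of $G$. Write $B_x$ for the branch set of $x\in V(H)$.

We may assume that the branch set subdividing each edge $e=xy$ is a single vertex $m_e$. Indeed, inside it take a shortest path from a neighbour of $B_x$ to a neighbour of $B_y$. Keep the last vertex as $m_e$, move the rest of the path into $B_x$, and discard the other vertices. This creates no new adjacency between branch sets.

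A cut $U$ now colours $H$: an edge $e$ is red if $m_e\in U$, and blue otherwise. A cut is balanced on a set of edges if it is balanced on their vertices $m_e$.

A *ladder* in $H$ consists of two disjoint paths, the *rails*, joined by disjoint paths, the *rungs*. The rungs meet the rails only at their ends, and in the same order on both rails. A ladder need not be induced. A rung is *mixed* if it has edges of both colours.

**Lemma 6.** *If $G$ carries $H$, and $H$ has a ladder with $2t$ mixed rungs, then $G$ has a necklace of length $t$ across $U$.*

**Proof:** Number these rungs in order. Rungs $2i-1$ and $2i$, together with the rail segments between them, form a cycle $C_i$. Join $C_i$ to $C_{i+1}$ along the second rail for odd $i$, and along the first rail for even $i$. Call the resulting subgraph $N$.

Let $x$ be the end of rung $1$ on the first rail. Let $y$ be the end of rung $2t$ on the second rail if $t$ is odd, and on the first rail otherwise. A path from $x$ to $y$ in $N$ must change rails in each $C_i$, and may use either rung to do so.

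Let $R$ be the union of the branch sets of the vertices and edges of $N$, and choose $a\in B_x$ and $b\in B_y$. Take $u_i=m_e$ for a red edge $e$ of rung $2i-1$, and $v_i=m_{e'}$ for a blue edge $e'$ of rung $2i$. Deleting $m_e$ from $G[R]$ has the same effect on connectivity as deleting $e$ from $N$. Both conditions of Definition 4 follow. ∎

We can now prove the main theorem.

**Theorem 7.** *Suppose that a structured SPN of size $s$ defines a Bayesian or Markov network whose graph $G$ has treewidth $w$.*

*(a) If $G$ excludes a fixed minor, then $s\ge2^{\Omega(w)}$.*

*(b) If $G$ has bounded degree, then $s\ge2^{w^{1/2-o(1)}}$.*

**Proof:** We may assume that $w$ is large. Fix the vtree given by Lemma 1. By Theorem 5 and Lemma 6, it suffices to find a carried graph, a cut, and a ladder with $\Omega(w)$ mixed rungs in case (a), or $w^{1/2-o(1)}$ in case (b).

*(a)* A grid contains, as an induced subgraph, the subdivision of a grid of about half its side. By (T1), $G$ therefore carries the grid $H$ on $\{0,\dots,k+1\}\times\{0,\dots,2k+1\}$, for some $k=\Omega(w)$. Mark the edges
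$$e_{ij}=\{(i,2j-1),(i,2j)\},\qquad 1\le i,j\le k.$$
We use two ladders.

- The first has the outer columns as rails and rows $1,\dots,k$ as rungs. Its rung $i$ contains $e_{i1},\dots,e_{ik}$.
- The second has the outer rows as rails. Its rung $j$ zigzags down columns $2j-1$ and $2j$, traversing $e_{1j},\dots,e_{kj}$.

Take a cut balanced on the marked edges, and consider their $k\times k$ array of colours. If no row is constant, or no column is constant, then one ladder has $k$ mixed rungs.

Otherwise, all constant rows and columns have the same colour. The other colour occupies at least $k^2/3$ entries, each in a non-constant row and a non-constant column. So one ladder has at least $k/\sqrt3$ mixed rungs.

*(b)* We first show that $G$ carries a graph of treewidth $w^{1-o(1)}$. Let $G'$ be the induced subgraph given by (T2). Each of its degree-three vertices has at most two degree-three neighbours, and if it has two, they are adjacent. So the degree-three vertices induce components with at most three vertices each.

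Let $H$ have these components as vertices, two being adjacent if a path through degree-two vertices joins them. Keeping one such path for each edge shows that $G$ carries $H$.

Contracting the components in $G'$ gives a graph of treewidth at least $\mathrm{tw}(G')/3-1$. This graph is obtained from $H$ by duplicating and subdividing edges, and by adding paths or cycles that meet the rest in at most one vertex. These operations cannot raise the treewidth above $\max(\mathrm{tw}(H),2)$. Hence $\mathrm{tw}(H)\ge w^{1-o(1)}$.

Put $q=\lfloor\mathrm{tw}(H)/3\rfloor$. Apply (T3) to the tree formed by a $q$-vertex path with one leaf attached to each vertex. Inside $A$ this gives a path, the *spine*, with $q$ disjoint paths attached to it, the *teeth*. Each tooth has at least one edge and ends at the vertex $z_x$ of an attached leaf $x$. Mark one edge of each tooth, take a cut balanced on these edges, and give each tooth the colour of its marked edge.

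Let $j=\lfloor q/6\rfloor$. Follow the spine until $j$ teeth of one colour have first been seen. At least $q/3-j\ge j$ teeth of the other colour lie further on. Break the spine at this point into two rails. By (T3), the ends of the first $j$ teeth can be joined to the ends of $j$ later teeth of the other colour, using disjoint paths with interiors outside $A$.

We now have $j$ disjoint paths between the rails, each containing both colours. By the Erdős–Szekeres theorem, at least $\sqrt j$ of them meet the rails in the same order or in opposite orders. Reversing one rail if necessary gives the required ladder. ∎

Together with the upper bound of Section 3.2, this yields two dichotomies. Networks whose graphs exclude a fixed minor are definable by polynomial-size PSDDs exactly when $w=O(\log n)$. Networks of bounded degree are definable in quasi-polynomial size exactly when $w=(\log n)^{O(1)}$.

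## 5 Applying the framework

We first construct sparse networks for which the size is exponential in the number of variables, as it is for a full probability table.

**Theorem 8.** *There are Markov and Bayesian networks with $n$ variables and bounded degree, for infinitely many $n$, such that every structured SPN defining them has size $2^{\Omega(n)}$.*

**Proof:** Take a cubic expander $F$ with $q$ vertices and $m$ edges. For a constant $c>0$, at least $cq$ edges leave every set containing between $q/3$ and $2q/3$ vertices.

Form $H$ from $F$ by adding a pendant edge $xx'$ at every vertex $x$, and two new paths $\ell_1\dots\ell_m$ and $r_1\dots r_m$. If $xy$ is the $i$-th edge of $F$, also add the edges $\ell_ix'$ and $y'r_i$. Let $G$ be $H$ with every edge subdivided once. It has $\Theta(q)$ vertices and maximum degree four.

Take a cut balanced on the edges $xx'$. For at least $cq$ edges $xy$ of $F$, the edges $xx'$ and $yy'$ have different colours. Since $F$ is cubic, at least $cq/5$ of these edges form a matching. Their paths $\ell_i,x',x,y,y',r_i$ are mixed rungs of a ladder. Lemma 6 and Theorem 5 give the bound for the Markov network $G$.

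For a Bayesian network, take the vertices of $G$ as roots and give the two ends of each edge a new common child. The moral graph has maximum degree eight and contains $G$ as an induced subgraph, so it carries $H$ too. ∎

Our second example shows why the proofs use long paths rather than single edges. Let $G$ be any connected Markov network with $n\ge3$ vertices and $m$ edges. Draw a uniform edge $e$ and a fair bit $\beta$. Put $X_v=(e,\beta)$ if $v$ is an end of $e$, and $X_v=(e,0)$ otherwise.

Every separating set is non-empty and so reveals $e$. After that, only the two adjacent ends of $e$ can vary. The distribution therefore obeys $G$. The ends of each edge are dependent given all other variables, so no edge can be removed. Yet this is a mixture of $2m$ point masses, which is a structured SPN of size $O(mn)$. Obeying a network while needing all its edges is thus cheap at any treewidth.

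## 6 An extension to unstructured SPNs

Lemma 2 needs all terms of the model to split along the same cut. Without this requirement, two parts of an SPN can check different properties of the same context, and a dependence can appear only when both checks succeed.

**Theorem 9.** *Let $G$ be any graph with $n\ge2$ vertices and $m$ edges. One can add a set $W$ of $O((n+m)\log n)$ vertices, each adjacent to all others, so that the resulting Markov network $G^+$ is defined by a polynomial-size SPN on binary variables.*

*Consequently, some networks with $N$ variables are defined by polynomial-size SPNs, but only by structured SPNs of size $2^{\Omega(N/\log N)}$.*

**Proof:** The variables in $W$ encode three things in binary:

- a label $d_v\in\{0,\dots,n\}$ for each vertex $v$ of $G$;
- a field $c_{vu}$ of the same length for each ordered pair of neighbours;
- a tag of $O(\log n)$ bits.

Assign a non-zero tag to each set $Z\subseteq V\cup W$ that meets $W$ and has at most three elements. Choose these tags at Hamming distance at least seven from each other and from zero. There are polynomially many such sets, so it suffices to number them and repeat every bit seven times.

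The support consists of three types of points.

- **Type 0.** The tag is zero, all $x_v$ with $v\in V$ are zero, and $c_{vu}=d_u$ for all neighbours $v,u$.
- **Type 1.** The tag is zero, and $x_v=1$ exactly when $d_v>0$. Some root $r$ has $d_r=1$. Every other $v$ either has $d_v=0$, or has $d_v\ge2$ and $c_{vu}=d_v-1$ for some neighbour $u$.
- **Type 2.** For each $Z$, we include the point with the tag of $Z$ and zeros elsewhere, and the point obtained from it by flipping the bits in $Z$.

*Size.* Type 0 is a product over $u$ of sums over the common value of $d_u$ and its copies. Type 1 is a sum over $r$ of products over $v$. Its factor for $v$ has scope $x_v,d_v,(c_{vu})_u$, and sums over the label and, where needed, the neighbour $u$. Fixed bits are indicators, and unconstrained bits are sums of two indicators. The root sums these two circuits and the individual points of type 2. No nodes are shared, and the size is polynomial.

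*Declared independences.* A value of $X_W$ occurs in at most two points of the support. If it occurs in two, they have types 0 and 1 and differ exactly on $C=\{v:d_v>0\}$. The copies are then correct, so decreasing labels lead from each vertex of $C$ to the root. Hence $C$ is connected.

Suppose $S$ separates non-empty sets $I$ and $J$ in $G^+$. Then $W\subseteq S$. Given $X_S$, either one point remains, or two remain that differ on a connected set disjoint from $S$. This set cannot meet both $I$ and $J$. So $X_I$ or $X_J$ is constant, and independence holds for all weights.

*Required dependences.* Suppose $S$ does not separate $a$ from $b$. We find two points, from different children of the root, that agree on $S$ and differ at both $a$ and $b$.

If some $j\in W$ is outside $S$, use the two points for $Z=\{a,b,j\}$. Otherwise, take a path from $a$ to $b$ in $G$ avoiding $S$. Label its vertices $1,2,\dots$, label all others $0$, and use the points of types 0 and 1 with correct copies.

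Let $z$ be their common value on $S$. The determinant of the unnormalised $2\times2$ table of $(X_a,X_b)$ at $X_S=z$ is a polynomial in the weights. It equals $\pm1$ when zero–one weights select just one derivation of each of the two points, so it is not identically zero. Choose positive weights at which none of these finitely many polynomials vanishes. Dependence between non-separated sets follows from dependence between pairs, so the SPN defines $G^+$.

For the last claim, take $G$ from Theorem 8. Then $G^+$ has $N=O(n\log n)$ vertices and still carries $H$, so the same lower bound $2^{\Omega(n)}$ applies. ∎

Unstructured SPNs also have limits, although here our result is conditional. Let $\mathcal B_k$, for $k\ge2$, be the Bayesian network with a binary root $X_c$ for each cell of a $k\times k$ board. Each pair $e=\{c,c'\}$ of cells in the same row or column has a binary child $Y_e$.

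**Theorem 10.** *If an SPN of size $s$ defines $\mathcal B_k$, then the $k\times k$ permanent has arithmetic circuits over $\mathbb C$ of size $s\,k^{O(1)}$. Thus $s$ is not polynomially bounded unless $\mathrm{VP}=\mathrm{VNP}$ over $\mathbb C$* [23].

**Proof:** The distribution factorises according to $\mathcal B_k$, and $X_c,X_{c'}$ are dependent given $Y_e$. So both values of every root have positive probability. Moreover, for some value $y$, the matrix $M_{ij}=P(Y_e=y\mid X_c=i,X_{c'}=j)$ is non-singular.

In the SPN, substitute $1+\lambda$ for the indicator of $Y_e=y$, and $1$ for its other indicator. This replaces the factor of $Y_e$ by $1+\lambda M_{ij}$. The cross-ratio of this matrix is
$$\frac{(1+\lambda M_{00})(1+\lambda M_{11})}{(1+\lambda M_{01})(1+\lambda M_{10})}.$$
It equals one at $\lambda=0$. It is not constant, because the numerator minus the denominator has $\lambda^2$-coefficient $\det M\neq0$. So for all but finitely many $t\in\mathbb C$, some $\lambda$ gives cross-ratio $t$ and four non-zero entries. The factor then has the form $\gamma\,\xi^i\eta^jt^{ij}$ with $\gamma\xi\eta\ne0$.

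Do this for every $e$, with the same $t$, and set all hidden indicators to one. Substitute suitable multiples of $1$ and of a new variable $z_c$ for the indicators of $X_c$, cancelling all constant and single-variable factors. The circuit now computes
$$\sum_{x\in\{0,1\}^{k\times k}}t^{q(x)}\prod_cz_c^{x_c},$$
where $q(x)<k^3$ counts the pairs of ones sharing a row or column.

Interpolation in $t$ extracts the terms with $q(x)=0$. A second interpolation, in a common scaling of the $z_c$, extracts their part of degree $k$. This is the permanent. ∎

## 7 Discussion and Conclusions

The equations of [1] guarantee that declared independences hold. Our results show that on sparse networks of high treewidth, no choice of vtree or training method can add the guarantee that only those hold while keeping a PSDD small. A small PSDD that obeys such a network necessarily has further conditional independences between whole variables. Since the argument uses only rank, negative weights do not help.

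Two gaps remain. For general bounded-degree graphs, the exponent lies between $w^{1/2-o(1)}$ and $O(w)$, and we have not determined it. For unstructured SPNs, our lower bound depends on $\mathrm{VP}\ne\mathrm{VNP}$. Our results also concern exact independence throughout. The dependences constructed in Theorems 3 and 9 may be very weak, and it would be useful to know what it costs to make them statistically detectable.
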